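# How much can additional blurs slow down the inertial parallel hybrid algorithm? Sharp bounds for commuting least squares problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The inertial parallel hybrid algorithm with Armijo line search restores an image from $N$ blurred copies by computing one candidate per blur and keeping the farthest. We ask whether additional blurs can slow it down, and by how much. We treat noise-free unconstrained least squares problems whose normal operators commute, with constant inertia $\theta\in[0,1)$, zero initial velocity, and a proximal parameter above an explicit bound. Up to constants depending only on $\theta$, the worst-case loss in the exponent of linear convergence is $\sqrt N$. For small $\delta$, we also compare the iterations needed to reach relative error $O(\delta)$ with those that the best selection of candidates needs to reach $\delta$. The worst-case ratio has order $\min\{N,\sqrt{N\log\log(1/\delta)}\}$. Without inertia and in the limit of small steps, the exact worst-case losses against a single blur are $\sqrt{N-1}$ for the exponent and $N$ for the iteration count. Without commutativity, the loss is unbounded already for three operators in the plane.

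**MSC:** 47J25; 65K15; 65F10; 94A08

**Keywords:** Armijo line search; Common equilibrium problems; Farthest candidate; Inertial technique; Image restoration

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $\psi_1,\dots,\psi_N:H\times H\to\mathbb R$ vanish on the diagonal and be convex in the second variable. The common equilibrium problem asks for $s\in C$ with
$$\psi_i(s,t)\ge0\quad\text{for all }t\in C,\ i=1,\dots,N.\tag{1.1}$$

In 2016, Dinh and Kim [7] solved the case $N=1$ by a line search method that requires a Minty solution in place of monotonicity. In 2018, Iyiola et al. [11] added an inertial step. In 2021, Suantai, Yambangwai and Cholamjiak [14] treated $N$ problems in parallel by keeping the farthest of $N$ candidates, a device also used by Anh and Hieu [2]. We recall their method with constant inertia, started at rest.

**Algorithm 1.1**

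*Step 1:* Fix $\sigma\in(0,1)$, $\rho>0$, $\theta\in[0,1)$ and $s_{-1}=s_0\in C$. Put $C_0^i=C$ and $n=0$.

*Step 2:* Put $t_n=s_n+\theta(s_n-s_{n-1})$.

*Step 3:* For each $i$, let $u_n^i$ minimize $\psi_i(t_n,\cdot)+\frac\rho2\|\cdot-t_n\|^2$ over $C$.

*Step 4:* For each $i$, find the least integer $m\ge0$ for which $v=(1-\sigma^m)t_n+\sigma^mu_n^i$ and a subgradient $w_n^i\in\partial_2\psi_i(v,v)$ satisfy
$$\langle w_n^i,t_n-u_n^i\rangle\ge\tfrac\rho2\|t_n-u_n^i\|^2 .$$

*Step 5:* Put $C_{n+1}^i=C_n^i\cap\{x:\langle w_n^i,x-u_n^i\rangle\le0\}$ and $x_n^i=P_{C_{n+1}^i}(t_n)$.

*Step 6:* Choose $i_n$ maximizing $\|x_n^i-s_n\|$, put $s_{n+1}=x_n^{i_n}$, increase $n$ by one and return to Step 2.

In [14] the algorithm is applied with
$$C=H,\qquad\psi_i(s,t)=\langle A_i^*(A_is-b_i),\,t-s\rangle,\tag{1.2}$$
where $A_i$ is a blur and $b_i$ is the corresponding blurred image. The experiments there improve as blurs are added, and the authors conclude that efficiency grows with the number of subproblems. However, Step 6 rewards a long step, and a long step need not reduce the error much. This suggests the following question.

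> *Can additional blurs slow Algorithm 1.1 down? If so, by how much?*

Selecting the most distant constraint goes back to Agmon [1]. Its linear convergence under regularity assumptions is studied by Bauschke and Borwein [3], and explicit rates for greedy Schwarz and Kaczmarz methods are given in [10, 13]. See [4] for remotest projections onto subspaces and [5] for a recent extension to string averaging. The usual argument bounds the decrease of the squared error by the squared step. Thus, when one blur alone gives the decay $e^{-\mu n}$, it certifies only $e^{-c\mu^2n}$ for the family. That an extra direction can harm a greedy method was shown by DeVore and Temlyakov [6] for the pure greedy algorithm. We know of no earlier sharp comparison between the farthest rule and the runs that use fewer blurs.

We answer the question when the operators $A_i^*A_i$ commute, as they do for periodic convolutions. We also assume that the data are consistent and that $\rho\ge5\max_i\|A_i\|^2/(1-\theta)^2$. Up to constants depending only on $\theta$, we prove the following.

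- The exponent $\mu^2$ improves to $\mu/\sqrt{N-1}$, and this is optimal (Theorems 3.4 and 3.5).
- For every image, the algorithm reaches relative error $O(\delta)$ in at most $\min\{N,\sqrt{N\log\log(1/\delta)}\}$ times the iterations that any selection rule needs for $\delta$. This is optimal for all $N\ge2$ and all small $\delta$ (Corollary 3.8).

Example 3.10 shows that $\mu^2$ cannot be improved without commutativity. The main tool is an entropy inequality, which shows that a blur that has been used often cannot take a long step without reducing the error.

## 2 Preliminaries

Except in Example 3.10, we assume the following.

(B1) The bifunctions are given by (1.2) with bounded linear operators $A_i$. The set $\Omega=\{s:A_is=b_i\text{ for all }i\}$ is nonempty, and $s_0\notin\Omega$.

(B2) The operators $A_i^*A_i$ commute pairwise.

(B3) $\displaystyle\epsilon:=\frac{\max_i\|A_i\|^2}{\rho(1-\theta)^2}\le\frac15$.

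Put
$$\gamma=1-4\epsilon,\qquad\tau_0=\frac{1-\theta}{1+\theta},\qquad\tau=\gamma^4\tau_0,\qquad Q_i=\frac{A_i^*A_i}{\rho(1-\theta)} .$$
Let $s^*=P_\Omega(s_0)$ and $E_n=\|s_n-s^*\|/\|s_0-s^*\|$. After a translation and a scaling, we may assume that $s^*=0$ and $\|s_0\|=1$, so that $E_n=\|s_n\|$.

**Definition 2.1** A *schedule* is a run of Algorithm 1.1 in which the indices $i_n$ of Step 6 are chosen arbitrarily. We write $k_i(n)$ for the number of $m<n$ with $i_m=i$, and $r_n=k_{i_n}(n)$. The *rate* of a schedule is $\liminf_n(-\frac1n\log E_n)$.

In particular, the run of Algorithm 1.1 with any subfamily of the blurs is a schedule. Note that
$$\sum_{m<n}(2r_m+1)=\sum_{i=1}^Nk_i(n)^2\ge\frac{n^2}N.\tag{2.1}$$

By the spectral theorem, there is a probability measure $\nu$ on $[0,\epsilon(1-\theta)]^N$ such that $f\mapsto f(Q_1,\dots,Q_N)s_0$ is an isometry from $L^2(\nu)$ into $H$. We identify vectors with functions in this way. Then $s_0=1$, and $Q_i$ is multiplication by the coordinate $\lambda_i$. Inequalities between functions are understood on $\operatorname{supp}\nu$. We write $\|f\|_S^2=\int_Sf^2\,d\nu$. A *mixture* $\bar\lambda$ is a convex combination of $\lambda_1,\dots,\lambda_N$.

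Conversely, nonnegative functions $\lambda_1,\dots,\lambda_N$ on a finite probability space, with $\lambda_1>0$, define an instance. Take $H=L^2(\nu)$, $b_i=0$ and $s_0=1$, and let $A_i$ be multiplication by $\sqrt{\rho(1-\theta)\lambda_i}$.

**Lemma 2.2** *Let $1=f_0\ge f_1\ge\dots>0$ be measurable functions on a probability space, and put $\ell_n=-\log f_n$. For $0<\eta\le1$,*
$$\sum_{n=0}^\infty\frac{\int(\ell_{n+1}^2-\ell_n^2)f_{n+1}^2}{\max\{\|f_n\|,\eta\}^2}\le\Big(1+\log\frac1\eta\Big)^2 .$$

*Proof* The function $G(z)=\frac12z(1-\log z)$ is positive, increasing and concave on $(0,1]$, and
$$G(f_n^2)-G(f_{n+1}^2)=\int_{\ell_n}^{\ell_{n+1}}2\ell e^{-2\ell}\,d\ell\ge(\ell_{n+1}^2-\ell_n^2)f_{n+1}^2 .$$
Put $U_n=\int G(f_n^2)$ and $z_n=\max\{\|f_n\|,\eta\}^2$. Then $U_0=\frac12$, $z_0=1$, and $U_n\le G(z_n)$ by Jensen's inequality. Summation by parts and the monotonicity of $G$ give
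$$\sum_{n=0}^M\frac{U_n-U_{n+1}}{z_n}\le\frac12+\sum_{n=1}^MG(z_n)\Big(\frac1{z_n}-\frac1{z_{n-1}}\Big)\le\frac12+\int_{\eta^2}^1\frac{G(z)}{z^2}\,dz .$$
The right side equals $\frac12+\log\frac1\eta+\log^2\frac1\eta$. □

## 3 Main results

We first show that the line search and the stored half-spaces can be eliminated. Put
$$d_n=s_{n-1}-s_n,\qquad y_n=s_n-\frac\theta{1-\theta}d_n,\qquad p_n^i=\frac{t_n-x_n^i}{1-\theta}.$$
The auxiliary sequence $y_n$ is standard for heavy-ball methods; see [9]. Directly from the definitions, $y_0=1$ and
$$s_n-x_n^i=\theta d_n+(1-\theta)p_n^i,\qquad d_{n+1}=\theta d_n+(1-\theta)p_n^{i_n},\qquad y_{n+1}=y_n-p_n^{i_n}.\tag{3.1}$$

**Lemma 3.1** *In every schedule, Step 4 accepts $m=0$, and $x_n^i$ is the projection of $t_n$ onto the newest half-space alone. Moreover:*

(i) *$0<y_n\le t_n\le s_n\le y_n/\gamma$, $\ s_{n+1}\le s_n$ and $y_{n+1}\ge\gamma y_n$;*

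(ii) *$\gamma\lambda_iy_n\le p_n^i\le\gamma^{-1}\lambda_iy_n$ for every $i$;*

(iii) *$\gamma\lambda_{i_n}\le\log(y_n/y_{n+1})\le\gamma^{-1}\lambda_{i_n}$;*

(iv) *$0\le d_n\le\gamma^{-1}\bar\lambda y_n$ for some mixture $\bar\lambda$ depending on $n$.*

*Proof* We prove by induction that
$$t_0\ge\dots\ge t_n,\qquad y_n>0,\qquad0\le d_n\le2\epsilon(1-\theta)y_n.\tag{3.2}$$
This holds for $n=0$. It implies $y_n\le t_n\le s_n\le(1+2\epsilon)y_n$.

*Step 1. The newest half-space.* Fix $i$, and put $\zeta=(1-\theta)\lambda_i$, $h=\zeta(1-\zeta)$ and $\beta=\epsilon(1-\theta)^2$. Then $0\le\zeta\le\beta\le\frac15$ and $u_n^i=(1-\zeta)t_n$. For $m=0$ the subgradient is $\rho ht_n$, and the test in Step 4 reads $\int\zeta^2(1-\zeta)t_n^2\ge\frac12\int\zeta^2t_n^2$. It is therefore satisfied. The projection of $t_n$ onto the newest half-space is
$$x=(1-gh)t_n,\qquad g=\frac{\int h\zeta t_n^2}{\int h^2t_n^2}\in\Big[1,\frac1{1-\beta}\Big].$$
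If $h=0$ almost everywhere, all half-spaces of index $i$ equal $H$, and we take $g=1$.

*Step 2. The older half-spaces.* For $k<n$ write $t_n=\chi t_k$ with $0<\chi\le1$. The definition of $g$ says that $\int ht_k^2\chi^2(\zeta-gh)=0$. Subtracting this integral, we obtain
$$\begin{aligned}\rho^{-1}\langle w_k^i,x-u_k^i\rangle&=\int ht_k^2\,[\chi(1-gh)-(1-\zeta)]\\&=-\int ht_k^2(1-\chi)\,[1-\zeta(1+\chi)+gh\chi]\le0 .\end{aligned}$$
Hence $x\in C_{n+1}^i$, and so $x_n^i=x$.

*Step 3. The induction.* We have $p_n^i=g(1-\zeta)\lambda_it_n$ and $gh\le\beta$. With $\alpha=\epsilon(1+2\epsilon)$, it follows that
$$(1-\epsilon)\lambda_iy_n\le p_n^i\le\frac{1+2\epsilon}{1-\epsilon}\lambda_iy_n,\qquad p_n^i\le\alpha(1-\theta)y_n.\tag{3.3}$$
Put $\omega=1-\alpha(1-\theta)$. By (3.1),
$$y_{n+1}\ge\omega y_n,\qquad0\le d_{n+1}\le(1-\theta)\big(2\epsilon\theta+\alpha(1-\theta)\big)y_n .$$
Since $(1+2\epsilon)^2\le2$, we have $2\epsilon\theta+\alpha(1-\theta)\le2\epsilon\omega$. Also $t_{n+1}\le s_{n+1}\le t_n$. This proves (3.2) for $n+1$.

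*Step 4. The estimates.* We have $\omega\ge1-\alpha\ge\gamma$ and
$$\frac{1+2\epsilon}{(1-\epsilon)(1-\alpha)}\le\frac1\gamma.\tag{3.4}$$
Statements (i) and (ii) follow. So does (iii), because $a\le-\log(1-a)\le a/(1-\alpha)$ for $0\le a\le\alpha$. Finally,
$$d_n=(1-\theta)\sum_{k=1}^n\theta^{k-1}p_{n-k}^{i_{n-k}},\qquad y_{n-k}\le\omega^{-k}y_n,\qquad(1-\theta)\sum_{k\ge1}\theta^{k-1}\omega^{-k}=\frac1{1-\alpha}.$$
Together with (3.3) and (3.4), these give (iv). □

Since $v=u_n^i$, it makes no difference here whether the half-space in Step 5 passes through $u_n^i$ or through $v$. Summing (iii) shows that every schedule satisfies
$$\exp\Big(-\gamma^{-1}\sum_ik_i(n)\lambda_i\Big)\le y_n\le\exp\Big(-\gamma\sum_ik_i(n)\lambda_i\Big).\tag{3.5}$$

**Lemma 3.2** *Let $S$ be measurable, and let $j$ maximize $\|\lambda_jy_n\|_S$. For every $i$,*
$$\|s_n-x_n^j\|_S-\|s_n-x_n^i\|_S\ge\frac{1-\theta}\gamma\big(\tau\|\lambda_jy_n\|_S-\|\lambda_iy_n\|_S\big).\tag{3.6}$$
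*In particular, the choice made by Algorithm 1.1 satisfies*
$$\|\lambda_{i_n}y_n\|\ge\tau\|\bar\lambda y_n\|\quad\text{for every mixture }\bar\lambda.\tag{3.7}$$

*Proof* Put $M=\|\lambda_jy_n\|_S$, $a=\theta\|d_n\|_S$ and $z=(1-\theta)\gamma M$. Lemma 3.1(iv) gives $a\le\theta M/\gamma$. The functions $d_n$ and $p_n^j$ are nonnegative. Hence, if $M>0$,
$$\|s_n-x_n^j\|_S-a\ge\sqrt{a^2+z^2}-a\ge\frac{z^2}{2a+z}\ge\frac{1-\theta}\gamma\tau M .$$
The resulting bound is trivial if $M=0$. On the other hand, $\|s_n-x_n^i\|_S\le a+\frac{1-\theta}\gamma\|\lambda_iy_n\|_S$. This proves (3.6). For $S=\operatorname{supp}\nu$ and $i=i_n$, its left side is nonpositive, which gives (3.7). □

**Lemma 3.3** *For every schedule, every measurable set $S$ and every $\eta>0$,*
$$\sum_{n=0}^\infty(2r_n+1)\frac{\|\lambda_{i_n}y_n\|_S^2}{\max\{\|y_n\|_S,\eta\}^2}\le\gamma^{-4}\Big(1+\log^+\frac{\sqrt{\nu(S)}}\eta\Big)^2 .$$

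*Proof* We may assume that $\eta\le\sqrt{\nu(S)}$. Put $\ell_n=-\log y_n$. By Lemma 3.1, we have $\ell_n\ge\gamma r_n\lambda_{i_n}$, $\ell_{n+1}-\ell_n\ge\gamma\lambda_{i_n}$ and $y_{n+1}\ge\gamma y_n$. Therefore
$$(\ell_{n+1}^2-\ell_n^2)y_{n+1}^2\ge\gamma^4(2r_n+1)\lambda_{i_n}^2y_n^2.\tag{3.8}$$
Apply Lemma 2.2 to the normalized restriction of $\nu$ to $S$. □

We now compare rates. Define
$$\mu=\min_{\operatorname{supp}\nu}\lambda_1,\qquad V=\max_{\bar\lambda}\ \min_{\operatorname{supp}\nu}\bar\lambda .$$
By (3.5), the first blur alone has a rate between $\gamma\mu$ and $\mu/\gamma$, and a suitable schedule has rate at least $\gamma V$. No schedule has a rate above $V/\gamma$. To see this, use (3.5) along a subsequence on which the frequencies $k_i(n)/n$ converge.

**Theorem 3.4** *Under* (B1)–(B3)*, Algorithm 1.1 with $N\ge2$ satisfies*
$$E_n\le\frac e\gamma\exp\Big(-\gamma^2\tau\,n\max\Big\{\frac V{\sqrt N},\ \frac\mu{\sqrt{N-1}}\Big\}\Big)\quad\text{for all }n.$$

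*Proof* By (3.7), $\|\lambda_{i_m}y_m\|\ge\tau V\|y_m\|$ for all $m$. Use Lemma 3.3 with $S=\operatorname{supp}\nu$ and $\eta=\|y_n\|$, and keep the terms with $m<n$. By (2.1),
$$\frac{\gamma^2\tau Vn}{\sqrt N}\le1+\log\frac1{\|y_n\|}.$$
Since $E_n\le\|y_n\|/\gamma$, the first bound follows.

For the second, put $f_m=y_me^{\gamma\mu k_1(m)}$. By Lemma 3.1(iii), the sequence $f_m$ is nonincreasing, $f_0=1$, and $-\log f_m\ge\gamma\sum_{i\ge2}k_i(m)\lambda_i$. At every step with $i_m\ne1$, inequality (3.8) thus holds with $f$ in place of $y$. At such a step we also have $\|\lambda_{i_m}f_m\|\ge\tau\mu\|f_m\|$. Lemma 2.2 with $\eta=\|f_n\|$ yields
$$1+\log\frac1{\|f_n\|}\ge\gamma^2\tau\mu\Big(\sum_{i\ge2}k_i(n)^2\Big)^{1/2}\ge\gamma^2\tau\mu\,\frac{n-k_1(n)}{\sqrt{N-1}} .$$
Add $\gamma\mu k_1(n)$ to both sides, and use $\gamma\ge\gamma^2\tau/\sqrt{N-1}$. □

**Theorem 3.5** *Fix $\rho>0$, $\theta\in[0,1)$, $N\ge2$ and $B>1/\tau_0$. For every sufficiently small $\mu>0$ there is an instance in dimension $N-1$ that satisfies* (B1)–(B3)*, has $Q_1=\mu I$, and for which Algorithm 1.1 gives*
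$$E_n\ge\exp\Big(-\frac{B\mu n}{\gamma\sqrt{N-1}}\Big)\quad\text{for all }n.$$
*Here $\gamma\to1$ as $\mu\to0$.*

*Proof* Take $q=N-1$ equally likely points. Let $\lambda_1=\mu$, and let $\lambda_{l+1}$ equal $B\sqrt q\,\mu$ at the $l$th point and $0$ elsewhere. Then $\max_l\|\lambda_{l+1}y\|\ge B\|\lambda_1y\|$ for every $y$. For small $\mu$ we have $\tau B>1$, so (3.7) shows that the index $1$ is never chosen. Consequently $\int\sum_ik_i(n)\lambda_i\,d\nu=B\mu n/\sqrt q$. The claim follows from (3.5) and Jensen's inequality. □

For ill-posed problems $V$ may vanish, and even when it is positive the rate says little about a particular image at a particular accuracy. The next theorem covers these situations.

**Theorem 3.6** *Assume* (B1)–(B3)*. For every mixture $\bar\lambda$ and every $\kappa\in(0,1)$, Algorithm 1.1 satisfies*
$$E_n\le\frac4{\gamma^2(1-\kappa)^2}\Big\|\exp\Big(-\frac{\kappa^2\gamma\tau n}N\bar\lambda\Big)\Big\|.\tag{3.9}$$
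*Moreover, suppose that some schedule has relative error at most $\delta\in(0,1)$ after $n^*$ iterations. Then:*

(i) *$E_n\le4\delta/(\gamma(1-\kappa))^2$ whenever $n\ge Nn^*/(\kappa^2\gamma^2\tau)$;*

(ii) *$E_n\le4\delta/\gamma$ whenever $n\ge6\gamma^{-3}\tau^{-1}\sqrt{N(J+1)}\,n^*$, where $J\ge1$ is any integer with $2^J\ge\log(1/\delta)$.*

*Proof* *Step 1. Proof of* (3.9). Let $n\ge1$. Choose $i$ with $k:=k_i(n)\ge n/N$, and let $m<n$ be the last step with $i_m=i$. Then
$$y_m\le\gamma^{-1}y_{m+1}\le\gamma^{-1}e^{-\gamma k\lambda_i}.$$
Put $T=\kappa^2\gamma\tau k$ and $W=\|e^{-T\bar\lambda}\|$. Where $\lambda_i>\kappa\tau\bar\lambda$, we have
$$\lambda_iy_m\le\gamma^{-1}\lambda_ie^{-(1-\kappa)\gamma k\lambda_i}e^{-T\bar\lambda}\le\frac{e^{-T\bar\lambda}}{e(1-\kappa)\gamma^2k}.$$
Together with (3.7), this gives
$$\tau\|\bar\lambda y_m\|\le\|\lambda_iy_m\|\le\kappa\tau\|\bar\lambda y_m\|+\frac W{e(1-\kappa)\gamma^2k}.$$
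Hence $T\|\bar\lambda y_m\|\le W/(e\gamma(1-\kappa)^2)$. Considering the cases $T\bar\lambda\le1$ and $T\bar\lambda>1$, we see that $y_m\le e^{1-T\bar\lambda}+T\bar\lambda y_m$. Thus $\|y_m\|\le4W/(\gamma(1-\kappa)^2)$. Since $E_n\le E_m\le\|y_m\|/\gamma$, we obtain (3.9).

*Step 2. Proof of* (i). Apply (3.5) to the given schedule. It provides a mixture $\bar\lambda$ such that
$$\|e^{-\Lambda}\|\le\delta,\qquad\text{where }\Lambda=T\bar\lambda\text{ and now }T=n^*/\gamma .$$
So (i) follows from (3.9).

*Step 3. A dyadic decomposition.* Define
$$S_0=\{\Lambda<1\},\qquad S_j=\{2^{j-1}\le\Lambda<2^j\}\ \ (1\le j<J),\qquad S_J=\{\Lambda\ge2^{J-1}\}.$$
Then $\sqrt{\nu(S_j)}\le\delta\exp(2^j)$ for $0\le j\le J$. For $j=J$ this holds because the right side is at least $1$. Put
$$W_j(m)=4^j\max\{\|y_m\|_{S_j},\,4^{-j}\delta\}^2 .$$
Since $(1+2^j+j\log4)^2\le5\cdot4^j$, Lemma 3.3 gives
$$\sum_{m=0}^\infty(2r_m+1)\frac{\|\lambda_{i_m}y_m\|_{S_j}^2}{W_j(m)}\le5\gamma^{-4}\quad(0\le j\le J).\tag{3.10}$$

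*Step 4. Proof of* (ii). Suppose that $\|y_n\|>4\delta$, and let $m\le n$. Then
$$\|\Lambda y_m\|^2\ge\|y_m\|^2-\nu(S_0)\ge(16-e^2)\delta^2\ge8\delta^2 .$$
It follows that
$$\sum_{j=0}^JW_j(m)\le\nu(S_0)+4\|\Lambda y_m\|^2+\tfrac43\delta^2\le6\|\Lambda y_m\|^2 .$$
By (3.7),
$$\sum_{j=0}^J\frac{\|\lambda_{i_m}y_m\|_{S_j}^2}{W_j(m)}\ge\frac{\|\lambda_{i_m}y_m\|^2}{6\|\Lambda y_m\|^2}\ge\frac{\tau^2}{6T^2}.$$
Sum (3.10) over $j$ and use (2.1). The result is $n^2\le30\gamma^{-4}\tau^{-2}T^2N(J+1)$, which excludes the values of $n$ in (ii). □

Both bounds are attained by one family of examples. Its separated scales are in the spirit of the bad instances for greedy set cover [12].

**Theorem 3.7** *Fix $\rho>0$, $\theta\in[0,1)$, $\eta\in(0,\frac14]$ and $K\ge1$. There is $L_0=L_0(\theta,\eta,K)$ with the following property. Let $J,q\ge1$ be integers, let $N\ge Jq+1$, and let $\log(1/\delta)\ge L_0\eta^{-J}$. Then there are an integer $n^*$ and a finite-dimensional instance satisfying* (B1)–(B3)*, with $\epsilon$ as small as desired, such that:*

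(i) *the first blur alone has relative error at most $\delta$ after $n^*$ iterations;*

(ii) *Algorithm 1.1 with all $N$ blurs can have $E_n\le K\delta$ only if*
$$n\ge\frac{1-2\eta}{(1+3\eta)^2}\,\big(1+\tau_0J\sqrt q\big)\,n^* .$$

*Proof* *Step 1. The instance.* Put $B=(1+3\eta)/\tau_0$ and $L_j=\eta^{\,j-J-1}L$ for $1\le j\le J+1$, where $L>0$ is defined by $\sum_je^{2L_j}=\delta^{-2}$. For $L\ge1$ we have $\sum_{l\ge j}e^{2L_l}\le2e^{2L_j}$. Hence $L\ge L_0-1$ when $L_0\ge2$. We choose $L_0\geq 2$, independently of $J$, so large that
$$\eta L\ge\log\frac{2B}\eta,\qquad\eta L\ge\log K,\qquad\sum_je^{-\eta L_j}\le\frac12.\tag{3.11}$$

The probability space is the disjoint union of sets $S_1,\dots,S_{J+1}$ with $\nu(S_j)=\delta^2e^{2L_j}$. For $j\le J$, the set $S_j$ consists of $q$ points of equal mass, and $S_{J+1}$ is one point. Let
$$\lambda_1=(1+\eta)L_j/n^*\ \text{ on }S_j,\qquad a_j=1+\eta(J+1-j)/J .$$
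We assign level $J+1$ to the first blur. For each $j\le J$ and each point of $S_j$, introduce a blur of level $j$ whose function equals

- $a_j\lambda_1$ on $S_1\cup\dots\cup S_{j-1}$;
- $B\sqrt q\,\lambda_1$ at that point;
- $0$ elsewhere.

Any remaining blurs are zero and have level $0$. As $n^*\to\infty$, we have $\epsilon\to0$ and $\gamma\to1$. Fix $n^*$ so large that
$$\gamma^2a_j\ge a_{j+1}\ \ (j\le J),\qquad\tau B\ge1+2\eta,\qquad\gamma(1+\eta)\ge1+\eta/2 .$$
By (3.5) and (3.11), the first blur alone gives $E_{n^*}^2\le\gamma^{-2}\delta^2\sum_je^{-\eta L_j}\le\delta^2$. This is (i).

*Step 2. The last level.* Suppose that Algorithm 1.1 has $E_n\le K\delta$. Only the first blur acts on $S_{J+1}$, so (3.5) gives
$$K\ge\exp\Big(L-\frac{(1+\eta)L\,k_1(n)}{\gamma n^*}\Big).$$
Therefore
$$k_1(n)\ge\frac{\gamma(1-\eta)}{1+\eta}n^*>0.\tag{3.12}$$

*Step 3. The other levels.* Fix $j\le J$. Let $m$ be the first step at which a blur $i$ of level greater than $j$ is chosen. By (3.12), $m<n$. Put $X_l=\|\lambda_1y_m\|_{S_l}^2$.

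Let $i'$ maximize $\|\lambda_{i'}y_m\|_{S_j}$. Some blur of level $j$ gives at least $B\sqrt{X_j}$, while blurs of other levels give at most $(1+\eta)\sqrt{X_j}$. Thus $i'$ has level $j$. We compare the two candidates on three sets.

- On $S_1\cup\dots\cup S_{j-1}$ we have $s_m-x_m^{i'}\ge s_m-x_m^i\ge0$, by Lemma 3.1(ii) and $\gamma^2a_j\ge a_{j+1}$.
- On $S_j$, inequality (3.6) and $\tau B\ge1+2\eta$ give
$$\|s_m-x_m^{i'}\|_{S_j}^2-\|s_m-x_m^i\|_{S_j}^2\ge\Big(\frac{1-\theta}\gamma\Big)^2\eta^2X_j .$$
- On $S_l$ with $l>j$, no blur has acted yet, so $y_m=1$ and $d_m=0$. Hence
$$\|s_m-x_m^i\|_{S_l}^2\le\Big(\frac{1-\theta}\gamma\Big)^2B^2X_l .$$

Since $i$ was chosen, $\eta^2X_j\le B^2\sum_{l>j}X_l$. The values of $\lambda_1$ decrease from one set $S_l$ to the next, so
$$\|y_m\|_{S_j}^2\le2B^2\eta^{-2}\delta^2e^{2\eta L_j}.$$

Let $n_j$ be the number of steps before $m$ that used a blur of level $j$. These are the only steps that have acted on $S_j$. By (3.5) and Jensen's inequality,
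$$\|y_m\|_{S_j}^2\ge\delta^2\exp\Big(2L_j-\frac{2B(1+\eta)L_j\,n_j}{\gamma\sqrt q\,n^*}\Big).$$
Comparing the last two displays and using (3.11), we find
$$n_j\ge\frac{\gamma(1-2\eta)}{B(1+\eta)}\sqrt q\,n^* .$$
Finally, $n\ge k_1(n)+\sum_{j\le J}n_j$ and $\gamma\ge(1+\eta)/(1+3\eta)$. This proves (ii). □

**Corollary 3.8** *Fix $\theta\in[0,1)$. There are $c_1,c_2,\delta_0>0$, depending only on $\theta$, such that the following holds for $N\ge2$ and $0<\delta\le\delta_0$, with*
$$\Gamma=\min\big\{N,\sqrt{N\log\log(1/\delta)}\big\}.$$
*Under* (B1)–(B3)*, if any schedule reaches relative error $\delta$ in $n^*$ iterations, then Algorithm 1.1 reaches $400\delta$ within $c_1\Gamma n^*$ iterations. There are such instances in which a single blur reaches $\delta$ in $n^*$ iterations, while Algorithm 1.1 needs at least $c_2\Gamma n^*$ iterations to reach $400\delta$.*

*Proof* The upper bound is Theorem 3.6 with $\kappa=\frac12$, since $\gamma\ge\frac15$. For the lower bound, use Theorem 3.7 with $\eta=\frac14$, $K=400$ and
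$$J=\min\Big\{N-1,\Big\lfloor\log_4\frac{\log(1/\delta)}{L_0}\Big\rfloor\Big\},\qquad q=\Big\lfloor\frac{N-1}J\Big\rfloor .$$
Then $J\sqrt q\ge\sqrt{J(N-1)/2}$, which is at least a constant multiple of $\Gamma$ for small $\delta$. □

**Remark 3.9** Let $\theta=0$ and $\epsilon\to0$, so that $\gamma,\tau\to1$.

(1) By Theorems 3.4 and 3.5, the worst-case loss of rate against a single blur is exactly $\sqrt{N-1}$. In this limit a second blur never lowers the rate, but a third can.

(2) Take $\kappa\to1$ in Theorem 3.6(i), and take $q=1$, $J=N-1$, $\eta\to0$ in Theorem 3.7. If a constant factor in the error is allowed, the worst-case loss in the iteration count over all accuracies is exactly $N$. In particular, a second blur can double the work for a given image.

**Example 3.10** Assumption (B2) cannot be removed. Let $H=\mathbb R^2$, $\rho=1$, $\theta=0$, $b_i=0$ and $s_0=(1,0)$. For $0<\mu<\frac1{11}$, choose $\phi\in(0,\frac\pi4)$ with $\sin2\phi=11\mu$. Put $a_\pm=(\sin\phi,\pm\cos\phi)$, and take three operators with
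$$A_1^*A_1=\mu I,\qquad A_\pm^*A_\pm=\tfrac15a_\pm a_\pm^T .$$
As in Lemma 3.1, Step 4 accepts $m=0$. The first operator alone gives $E_n=(1-\mu)^n$.

With all three operators, we claim that the iterates have nonincreasing norms and stay in the wedge $\{s:\langle a_\pm,s\rangle\ge0\}$. Suppose that this holds up to $s_n$. The first candidate is $(1-\mu)s_n$, because that point satisfies all its earlier constraints. Each of the sets $C_{n+1}^\pm$ is the plane or a half-plane $\{\langle a_\pm,x\rangle\le c\}$ with $c>0$. So the other candidates are
$$s_n-h_\pm a_\pm,\qquad\tfrac15\langle a_\pm,s_n\rangle\le h_\pm\le\langle a_\pm,s_n\rangle .$$
Their norms are at most $\|s_n\|$, and they lie in the wedge because $\langle a_+,a_-\rangle<0$. In the wedge,
$$\tfrac12\|s\|\sin2\phi\le\max_\pm\langle a_\pm,s\rangle\le\|s\|\sin2\phi .$$
Thus $\max h_\pm\ge1.1\mu\|s_n\|$, and the first operator is not chosen. This proves the claim and also gives
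$$E_n^2\ge(1-121\mu^2)^n .$$
The rate has fallen from order $\mu$ to order $\mu^2$.

## 4 Application to image restoration problems

With periodic boundary conditions, Gaussian, out-of-focus and motion blurs are all diagonalized by the discrete Fourier transform. They therefore satisfy (B2). The measure $\nu$ records the power spectrum of the initial error, and $\lambda_i$ is a multiple of the squared modulus of the $i$th transfer function.

Theorem 3.4 describes both effects of adding blurs. One blur has rate zero if it annihilates a frequency present in the error, whereas $V>0$ for every finite image. This is the gain. The price is a factor of order at most $\sqrt N$ against the best schedule.

Inequality (3.9) also gives convergence rates in infinite dimensions. It recovers the orders known for the Landweber iteration under source conditions [8].

**Corollary 4.1** *Under* (B1)–(B3)*, Algorithm 1.1 converges in norm to $s^*$. If $s_0-s^*=\bar Q^{\,a}w$ for some $a>0$, some $w\in H$ and a convex combination $\bar Q$ of the $Q_i$, then*
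$$\|s_n-s^*\|\le\frac{16}{\gamma^2}\Big(\frac{4aN}{e\gamma\tau n}\Big)^a\|w\|\quad(n\ge1).$$

*Proof* Use (3.9) with $\kappa=\frac12$. Since $s_0-s^*$ is orthogonal to $\bigcap_i\ker A_i$, the mixture $N^{-1}\sum_i\lambda_i$ is positive $\nu$-almost everywhere. Dominated convergence gives the first claim. The second follows from $\sup_{x\ge0}x^ae^{-Tx}=(a/(eT))^a$. □

The slow instances of Theorems 3.5 and 3.7 can be realized by averaging filters, for any prescribed $\rho>0$. Number the points of the probability space by $\xi=1,\dots,D$, and put $P=2D+1$. Let $A_i$ be convolution on $\mathbb Z/P\mathbb Z$ with the kernel
$$x\mapsto\frac1P\Big(1+2\sum_{\xi=1}^D\sqrt{\rho(1-\theta)\lambda_i(\xi)}\,\cos\frac{2\pi\xi x}P\Big).$$
The kernels sum to one. They are nonnegative once the $\lambda_i$ are small enough, which both theorems allow. Choose the initial error in the span of these cosines, with the prescribed energy at each frequency. All errors remain in that span, and the run coincides with the one analyzed above.

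The loss of rate is caused by Step 6 alone. Suppose that $i_n$ is instead chosen to maximize the residual $\|A_it_n-b_i\|$, in analogy with greedy Schwarz methods [10]. Lemma 3.1 then gives
$$\int\lambda_{i_n}y_n^2\ge\gamma^2\int\lambda_{i_n}t_n^2\ge\gamma^2V\|y_n\|^2,\qquad y_{n+1}^2\le(1-2\gamma^2\lambda_{i_n})y_n^2 .$$
Hence $E_n\le\gamma^{-1}e^{-\gamma^4Vn}$, with no dependence on $N$ beyond $V$.

## 5 Conclusion

Additional blurs can slow down the inertial parallel hybrid algorithm. Under (B1)–(B3), the worst-case loss has order $\sqrt N$ in the rate and order $\min\{N,\sqrt{N\log\log(1/\delta)}\}$ in the number of iterations needed for relative error $O(\delta)$. Without commutativity, it is not bounded by any function of $N$.

The exact constants are determined here only for $\theta=0$ and small steps. The upper bounds do not cover noisy data or values of $\rho$ that violate (B3). For normalized blurs, this excludes the value $\rho=0.5$ used in the experiments of [14].
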